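# The Price of Superalignment: Sharp Stability Analysis of Self-Consuming Generative Models with Heterogeneous Human Curation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative model that is retrained on human choices among $K$ of its own outputs is usually regularized by a fraction $\alpha$ of reference data. Zhao, Fu and Pham (2025) proved that this loop is stable under reward perturbations when $\alpha>1-1/K$ and unstable when $\alpha=0$. We determine how much stability reference data provide in between. We give a necessary and sufficient condition for stability. We also find the long-run effect of a reward error, up to constants that do not depend on the pool size, the reward or the reference. The sensitivity is of order $(1+\chi^2)/\alpha$, where $\chi^2$ is the divergence of the limit from the reference, so it is at least exponential in the KL divergence. This price is avoidable. With no reference data and log-concave rater noise, reward errors of size $\eta$ move the model by at most $4\eta t^2$ in $t$ rounds. Stopping early can therefore be exponentially more robust than relying on reference data.

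## 1 Introduction

Generative models are increasingly trained on outputs that people selected from earlier models. Ferbach et al. (2024) showed that such a loop optimizes the reward behind the selections. That reward is never exactly the intended one, and its errors re-enter training in every round. The standard safeguard is to mix in real or reference data (Bertrand et al., 2024).

Zhao, Fu and Pham (2025), henceforth ZFP, formalized the goal as *superalignment*: the loop should improve the reward, and a small reward perturbation should move its whole trajectory only slightly. They proved this for finite pools when $\alpha>1-1/K$, and for the infinite pool under a nondegeneracy condition. Since it fails at $\alpha=0$, they concluded that robustness requires reference data.

Their finite-pool condition allows less than a $1/K$ share of curated data, and they asked how little mixing suffices. Later results for co-evolving preferences (Wei et al., 2026) and interacting models (Zhang et al., 2026) also need a large enough real-data share. Wei and Zhang (2025) study adversarial curators, and Falahati et al. (2026) study curation by several rewards. To our knowledge, the actual size of the drift caused by a reward error has not been determined.

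**This paper.** We answer that question for finite pools with stationary rater noise. Let $w_*$ be the limiting density relative to the reference, and let $m$ be the mass that it misses. Below the threshold of ZFP, the worst long-run drift in total variation (TV) under a reward error of size $\eta$ is of order

$$
m+\mathbb E_{\rm ref}\big[w_*\min\{1,\eta w_*/\alpha\}\big].
$$

Thus an output whose probability has been multiplied by $w_*$ is protected only against errors smaller than $\alpha/w_*$.

### Main Contributions

- **The sharp modulus of stability.** Theorem 5.3 proves the formula above, with matching upper and lower bounds.
- **Polynomial stability without reference data.** One-step estimates give a drift of order $\eta K^t$ after $t$ rounds. Theorem 5.4 replaces this by $4\eta t^2$, for every pool size, reward and initial model. Corollary 5.6 deduces an exponential separation between mixing and stopping.
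- **The mixing needed for superalignment.** Superalignment holds exactly when $m=0$. Theorem 5.1 locates the required mixing weight up to a factor independent of $K$. For Bradley–Terry pairs, Theorem 4.2 gives both the threshold and the limit in closed form.

**Table 1: Comparison with prior results for finite pools.**

| Aspect | ZFP | This paper |
|---|---|---|
| Superalignment, $\alpha>0$ | if $\alpha>1-1/K$ | if and only if $m=0$ |
| Long-run drift, $0<\alpha<1-1/K$ | not covered | matching bounds |
| Drift, $\alpha=0$ | equal to $1$ at $t=\infty$ | at most $4\eta t^2$ at time $t$ |
| Explicit limit, $\alpha>0$ | none | for Bradley–Terry pairs |

Several tools come from elsewhere. The infinite-pool loop is the selection–mutation model of Kingman (1978), where $m>0$ is called condensation. The monotone construction in Lemmas 3.1(a) and 4.1 is that of Yuan (2017), and we claim no novelty for it. Theorem 4.2 recognizes the fixed-point equation as the $H$-equation of radiative transfer and follows its classical solution (Chandrasekhar, 1950). Inequality (10) says that curation is a stable game in the sense of Hofbauer and Sandholm (2009). Theorem 5.4 uses monotone likelihood ratios (Karlin, 1968).

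In work on one-shot alignment, Huang et al. (2025) use the $\chi^2$ divergence to control overoptimization. Gao et al. (2023) observed empirically that a KL penalty acts like early stopping.

Section 2 sets up the model. Sections 3 and 4 describe the dynamics and their limit, and Section 5 states the stability theorems. All proofs are in the appendices.

## 2 Model Setup

Fix a measurable reward $r:\mathcal X\to\mathbb R$, a pool size $2\le K<\infty$ and a mixing weight $\alpha\in[0,1)$. Put $\beta=1-\alpha$.

**Setting (stationary preference noise).** The rater noises $\varepsilon_1,\dots,\varepsilon_K$ are i.i.d. copies of a real random variable $\varepsilon$, independent of the candidates. Write $V_k=e^{\varepsilon_k}$.

**One round of curation and retraining.**

1. Draw $X_1,\dots,X_K$ independently from the current model $p_t$.
2. Keep $X_k$ with probability proportional to $e^{r(X_k)}V_k$.
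3. Fit $p_{t+1}$ to a mixture of the reference $p_{\rm ref}$, with weight $\alpha$, and the law of the kept sample.

For a probability measure $p$, define

$$
\phi(z_1;z_2,\dots,z_K)=\mathbb E\frac{e^{z_1}V_1}{\sum_k e^{z_k}V_k},\qquad
H_p(z)=K\,\mathbb E_{X_k\sim p}\,\phi\big(z;r(X_2),\dots,r(X_K)\big).
$$

The population update (ZFP, Theorems 3.2 and 3.5), which we take as the definition of the loop, is

$$
p_{t+1}=\alpha p_{\rm ref}+\beta\,p_t\,H_{p_t}(r).\tag{1}
$$

Following ZFP, *Regime (i)* means $\alpha=0$ and *Regime (iii)* means $\alpha\in(0,1)$. Each regime has one standing assumption.

**Assumption 1 (Regime (iii)).** The reward is essentially bounded above under $p_{\rm ref}$, $\mathbb Ee^{\varepsilon}<\infty$, and $p_0\ll p_{\rm ref}$.

**Assumption 2 (Regime (i)).** The noise $\varepsilon$ is constant or has a log-concave density.

Assumption 2 covers Gaussian, logistic, Laplace and uniform noise, as well as the noiseless model of Ferbach et al. (2024).

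### 2.1 Notations

Let $\xi$ be $\varepsilon$ plus an independent standard Gumbel variable. It has a continuous positive density $g$ and a distribution function $G$. By the Gumbel-max identity, curation keeps the candidate that maximizes $r(X_k)+\xi_k$. Hence

$$
H_p(z)=K\int g(y-z)F_p(y)^{K-1}dy,\qquad F_p(y)=\mathbb E_{X\sim p}\,G(y-r(X)).\tag{2}
$$

In Regime (iii) we write $\langle f\rangle=\mathbb E_{p_{\rm ref}}f$ and $w_t=dp_t/dp_{\rm ref}$. We shift $r$ so that its essential supremum is $0$, and set

$$
Q=e^r\in(0,1],\qquad I=\Big\langle\frac1{1-Q}\Big\rangle\in(1,\infty].
$$

A reward has a *flat top* if it equals its essential supremum with positive reference probability.

*Chebyshev's inequality* will mean that two similarly ordered functions have nonnegative covariance.

## 3 Population-Level Retraining Dynamics

This section and the next concern Regime (iii). Adjoin to $\mathcal X$ an ideal output $\top$ whose reward is the essential supremum of $r$. A *subdensity* is a function $u\ge0$ with $\langle u\rangle\le1$. We complete it to the probability measure

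$$
\bar u=u\,p_{\rm ref}+(1-\langle u\rangle)\,\delta_\top,
$$

and define

$$
H_u=H_{\bar u},\qquad Tu=\alpha+\beta uH_u(r),\qquad \lambda(u)=\beta H_u(0).
$$

Then (1) reads $w_{t+1}=Tw_t$. The number $\lambda(u)<\beta K$ is the growth factor of the ideal output.

**Lemma 3.1 (Comparison).** Let $u,v$ be subdensities and let $w,w'$ be densities.

- (a) If $u\le v$, then $H_u\le H_v$ and $Tu\le Tv$.
- (b) $1-\langle Tu\rangle=\lambda(u)(1-\langle u\rangle)$, and $\beta H_u(z)\ge e^z\lambda(u)$ for $z\le0$.
- (c) $d_{\rm TV}(Tw,Tw')\le\lambda(w)\,d_{\rm TV}(w,w')$.

Part (c) replaces the Lipschitz constant $\beta K$ of ZFP by a constant that depends on only one of the two models.

## 4 Convergence Analysis

By Lemma 3.1, the subdensities $u_t=T^t0$ increase to a subdensity $w_*$. Put $m=1-\langle w_*\rangle$ and $\lambda_*=\lambda(w_*)$.

**Lemma 4.1 (The limit).** We have

$$
\frac{\alpha}{w_*}=1-\beta H_{w_*}(r),\qquad \lambda_*\le1,\qquad m(1-\lambda_*)=0.\tag{3}
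$$

A flat top implies $m=0$. Every trajectory satisfies $w_t\ge u_t$. If $m=0$, then $w_t\to w_*$ in TV. If $m>0$, then $w_t\to w_*$ in $p_{\rm ref}$-probability along a subsequence.

ZFP left the explicit form of the finite-pool limit open. It can be found for Bradley–Terry pairs.

**Theorem 4.2 (Closed form for pairwise curation).** Let $K=2$ and $\varepsilon\equiv0$. Define

$$
\Psi(z)=1-4\alpha\beta\Big\langle\frac{z^2}{z^2-Q^2}\Big\rangle,\qquad
\mathsf h(z)=\exp\Big(-\frac z\pi\int_0^\infty\frac{\log\Psi(iy)}{z^2+y^2}\,dy\Big).
$$

If $\alpha\ge\frac12$, then $w_*=\alpha\,\mathsf h(Q)$. If $\alpha<\frac12$, then

$$
w_*=\alpha\,\frac{z_0+Q}{z_0-Q}\,\mathsf h(Q),\qquad z_0=\inf\{z>1:\Psi(z)>0\}.
$$

Moreover, with $J=\langle(1-Q^2)^{-1}\rangle$, we have $m=0$ if and only if

$$
\alpha\ge\alpha_c:=\tfrac12\Big(1-\sqrt{1-1/J}\Big).
$$

## 5 Stability under Reward Perturbations

Let $p_{t,\Delta}$ be the trajectory from $p_0$ under the reward $r+\Delta$. Define the uniform drift and the long-run drift by

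$$
\Omega(\eta)=\sup_{\|\Delta\|_\infty\le\eta}\ \sup_t\ d_{\rm TV}(p_{t,\Delta},p_t),\qquad
\Omega_\infty(\eta)=\sup_{\|\Delta\|_\infty\le\eta}\ \limsup_{t\to\infty}\ d_{\rm TV}(p_{t,\Delta},p_t).
$$

*Superalignment* (ZFP, Definition 5.1) consists of two properties:

- **Improvement:** $\inf_{t\ge1}\mathbb E_{p_t}Q>\mathbb E_{p_0}Q$.
- **Stability:** $\Omega(\eta)\to0$ as $\eta\downarrow0$.

ZFP also include $t=\infty$ in the supremum. This does not change it whenever the TV limits exist.

### 5.1 Regime (iii): When superalignment holds

**Theorem 5.1 (Exact criterion).** Let $p_0=p_{\rm ref}$, and suppose that $r$ is not a.s. constant. For every $K$ and $\alpha\in(0,1)$, improvement holds and

$$
\lim_{\eta\downarrow0}\Omega(\eta)=m.
$$

Hence superalignment holds if and only if $m=0$. It holds when $\alpha\ge\min\{1-1/K,\,1/I\}$. It fails when $\alpha<c_0/I$, where $c_0>0$ depends only on the law of $\varepsilon$.

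The mixing weight needed is therefore of order $1/I$ at every pool size. For Bradley–Terry pairs it is exactly $\alpha_c$.

The condition $\alpha I>1$ is the nondegeneracy condition that ZFP imposed on the infinite pool. It turns out to give Lipschitz stability for all finite pools at once, even against errors chosen adaptively.

**Theorem 5.2 (Adaptive errors).** Let $w_0=\tilde w_0=1$, and let $\tilde w_t$ be any densities with $d_{\rm TV}(\tilde w_{t+1},T\tilde w_t)\le\tau$. Then

$$
d_{\rm TV}(\tilde w_t,w_t)\le\frac{\tau}{\alpha}\|w_t\|_\infty .
$$

Suppose also that $\alpha I>1$, and let $\rho\in(0,1)$ solve $\langle\alpha/(1-\rho Q)\rangle=1$. Then, for every $K$,

$$
\sup_t d_{\rm TV}(\tilde w_t,w_t)\le\frac{\tau}{\beta(1-\rho)^2},\qquad
\Omega(\eta)\le\frac{\eta}{2(1-\rho)^2}.
$$

### 5.2 Regime (iii): The sharp modulus

Define

$$
\omega(\eta)=m+\big\langle w_*\min\{1,\eta w_*/\alpha\}\big\rangle .
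$$

**Theorem 5.3 (Sharp modulus).** Let $0<\eta\le\frac12$.

- (a) For every $K$ and $\alpha\in(0,1)$,
$$\Omega_\infty(\eta)\le5\,\omega(\eta).$$
If $m=0$ and the loop starts at $w_0=w_*$, then also $\Omega(\eta)\le10\,\omega(\eta)$.
- (b) If $p_{\rm ref}$ is atomless and $\alpha\le1-1/K-\gamma$ for some $\gamma>0$, then
$$\Omega_\infty(\eta)\ge c\,\omega(\eta).$$
The constant $c>0$ depends only on $\gamma$ and the law of $\varepsilon$. For $\varepsilon\equiv0$ one can take $c=\gamma^2/128$.

Suppose that $m=0$, and write $p_*=w_*p_{\rm ref}$. By monotone convergence and Jensen's inequality,

$$
\sup_{\eta>0}\frac{\omega(\eta)}\eta=\lim_{\eta\downarrow0}\frac{\omega(\eta)}\eta=\frac{1+\chi^2(p_*\|p_{\rm ref})}{\alpha}\ \ge\ \frac{e^{D_{\rm KL}(p_*\|p_{\rm ref})}}{\alpha}.
$$

In the range of (b), the middle quantity is thus the long-run Lipschitz constant, up to constant factors.

### 5.3 Regime (i): Polynomial stability without reference data

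At $\alpha=0$, an arbitrarily small perturbation can make the two limits mutually singular (ZFP, Theorem 5.2). The next theorem shows that this instability develops slowly. The reward may be unbounded and $p_0$ is arbitrary.

**Theorem 5.4 (No exponential amplification).** Let $\alpha=0$. Let $\tilde p_t$ be probability measures with $\tilde p_0=p_0$ and

$$
\tilde p_{t+1}=e^{\zeta_t}\,\tilde p_t\,H_{\tilde p_t}(r),\qquad\|\zeta_t\|_\infty\le\tau,
$$

where the measurable functions $\zeta_t$ are otherwise arbitrary. Then, for every $K$ and $t$,

$$
d_{\rm TV}(\tilde p_t,p_t)\le2\tau t^2.
$$

In particular, reward perturbations of size $\eta$ cause a drift of at most $4\eta t^2$, even if they change from round to round.

Few rounds are needed to reach high rewards. Let $\varpi=\mathbb P(\xi_1+1>\xi_2)>\frac12$. This is the probability that a reward advantage of one unit wins a pairwise comparison.

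**Lemma 5.5 (Progress).** Let $\alpha=0$ and $p_0(r\ge b)>0$. For every $K$,

$$
p_t(r\le b-1)\le\frac{(2\varpi)^{-t}}{p_0(r\ge b)}.
$$

### 5.4 Mixing versus stopping

**Corollary 5.6 (Exponential separation).** Let both assumptions hold, and let $p_0=p_{\rm ref}$ be atomless. Put $B=\{r>b-1\}$. Suppose that $\delta:=p_{\rm ref}(B)\le\frac14$ and $\delta':=p_{\rm ref}(r\ge b)>0$. There are $c,C>0$, depending only on the law of $\varepsilon$, such that the following hold for every $K$ and $\eta\le\frac12$.

- (a) If $\alpha>0$ and $\limsup_t p_t(B)\ge\frac34$, then
$$\Omega_\infty(\eta)\ge c\min\Big\{1,\frac{\eta}{\alpha\delta}\Big\}.$$
- (b) If $\alpha=0$, then some $t\le C\log(1/\delta')$ satisfies $p_t(B)\ge\frac34$ and
$$\sup_{\|\Delta\|_\infty\le\eta}d_{\rm TV}(p_{t,\Delta},p_t)\le C\eta\log^2(1/\delta').$$

For example, give reward $0$ to correct answers and $-1$ to wrong ones, and suppose that the reference is correct with probability $\delta$. A mixed loop that reaches accuracy $3/4$ is eventually displaced by a constant under some error of size $\alpha\delta$. The stopped loop reaches the same accuracy and tolerates errors of order $1/\log^2(1/\delta)$.

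## 6 Discussion

Reference data can make a loop stable for all time, but the tolerated reward error shrinks in proportion to the rarity of the outputs being promoted. Limiting the number of rounds costs only a squared logarithm of that rarity.

Two qualifications apply. As in ZFP, drift is measured in TV, so it counts movement between outputs of nearly equal reward. Also, Corollary 5.6 does not say that a mixed loop is fragile if it too is stopped early.

The following questions remain open.

- **The transient.** Does the bound $\Omega(\eta)\le C\omega(\eta)$ hold from $p_0=p_{\rm ref}$? Theorems 5.1 and 5.2 control this case, but not with the sharp modulus.
- **The exponent.** For the infinite pool, $p_t\propto e^{tr}p_0$ has drift $O(\eta t)$. Can $t^2$ in Theorem 5.4 be replaced by $t$, and is log-concavity needed?
- **A single threshold.** Is $\{\alpha:m=0\}$ always an interval, as it is in Theorem 4.2?

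## Appendix A. Auxiliary Results for Retraining Dynamics

**Proof of Lemma 3.1.** (a) The measure $\bar u$ is obtained from $\bar v$ by moving mass to $\top$, and $\phi$ is nonincreasing in each rival's reward. So $H_u\le H_v$, and hence $Tu\le Tv$.

(b) By exchangeability, $\int H_u(r)\,d\bar u=1$. Therefore

$$
1-\langle Tu\rangle=\beta\big(1-\langle uH_u(r)\rangle\big)=\beta H_u(0)(1-\langle u\rangle).
$$

The second claim follows from $\phi(z;\cdot)\ge e^z\phi(0;\cdot)$ for $z\le0$.

(c) Let $u=w\wedge w'$, so that $1-\langle u\rangle=d_{\rm TV}(w,w')$. By (a), $Tu\le Tw\wedge Tw'$ and $\lambda(u)\le\lambda(w)$. By (b),

$$
d_{\rm TV}(Tw,Tw')\le1-\langle Tu\rangle\le\lambda(w)\,d_{\rm TV}(w,w').\qquad\square
$$

**Lemma A.1 (Selection pressure).** Let $\alpha\le1-1/K-\gamma$ with $\gamma>0$. There is $\sigma\in(0,\gamma/2]$, depending only on $\gamma$ and the law of $\varepsilon$, such that every subdensity $u$ with $\lambda(u)\le1$ satisfies

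$$
\beta\big(H_u(z)-H_u(z')\big)\ge\sigma(e^z-e^{z'})\quad(z'\le z\le0),\qquad \int Q\,d\bar u\ge\sigma.
$$

For $\varepsilon\equiv0$ one can take $\sigma=\gamma/2$.

*Proof.* Let $\Pi_0=V_1/\sum_kV_k$. We have $V_1>0$, and $\mathbb P(K^{-1}\sum_kV_k>M)\le\mathbb EV_1/M$ for every $M>0$. So there is $\kappa\in(0,1]$ with $\mathbb P(K\Pi_0<\kappa)\le\gamma/2$ for all $K$. Without noise, take $\kappa=1$.

Put $\sigma=\kappa\gamma/2$ and $d=1-1/(\beta K)$. Then $d\ge\beta d\ge\gamma$. With $X_k\sim\bar u$, let

$$
\Pi=\frac{V_1}{V_1+\sum_{k\ge2}Q(X_k)V_k}\ge\Pi_0 .
$$

Its mean is $\lambda(u)/(\beta K)\le1-d$. The function $q\mapsto H_u(\log q)$ is concave, and its derivative at $q=1$ is

$$
K\,\mathbb E[\Pi(1-\Pi)]\ge\kappa\,(d-\gamma/2)\ge\kappa d/2.
$$

This proves the first bound.

For the second, let $\bar q=\int Q\,d\bar u$. Jensen's inequality, applied conditionally on the $V_k$, gives

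$$
1-d\ge\mathbb E\Pi\ge\mathbb E\frac{\Pi_0}{\Pi_0+\bar q}\ge\Big(1-\frac d2\Big)\frac{\kappa}{\kappa+K\bar q}.
$$

Since $1-d=1/(\beta K)$, this rearranges to $\bar q\ge\kappa\beta d/2\ge\sigma$. $\square$

## Appendix B. Auxiliary Results for Convergence Analysis

**Proof of Lemma 4.1.** Since $\bar u_t\to\bar w_*$ in TV, we have $Tw_*=w_*$. This is the first identity in (3). It gives $\beta H_{w_*}(r)<1$ a.s. Hence $\lambda_*\le1$ by continuity, and $\lambda_*<1$ if the top is flat. Lemma 3.1(b) gives $m=\lambda_*m$.

Lemma 3.1(a) gives $w_t\ge u_t$. If $m=0$, then $d_{\rm TV}(w_t,w_*)\le1-\langle u_t\rangle\to0$.

Now let $m>0$. Then $\lambda(u_t)\uparrow1$ and $r<0$ a.s. Fix $b<0$. For $z_2\le b$ and $z_3,\dots,z_K\le0$,

$$
\phi(0;z_2,z_3,\dots)-\phi(0;0,z_3,\dots)\ge(1-e^b)\,\mathbb E\frac{V_1V_2}{(\sum_kV_k)^2}>0.
$$

Changing the rivals' laws from $\bar u_t$ to $p_t$, one at a time, therefore gives

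$$
\lambda(w_t)\ge\lambda(u_t)+c_b\big\langle(w_t-u_t)\mathbf 1_{r\le b}\big\rangle
$$

for some $c_b>0$.

Suppose that the last bracket had a positive lower limit. Then $\lambda(w_t)\ge1+c$ for some $c>0$ and all large $t$, and so $w_{t+1}\ge(1+c)Qw_t$. Since $w_t\ge\alpha$ for $t\ge1$, and $(1+c)Q>1$ with positive probability, this would force $\langle w_t\rangle\to\infty$.

So the lower limit is zero for every $b<0$. Take $b_j\uparrow0$ and increasing times $t_j$ at which the bracket for $b_j$ is at most $1/j$. Then $w_{t_j}-u_{t_j}\to0$ in probability. $\square$

**Proof of Theorem 4.2.** Let $\mu$ and $\nu$ be the laws of $Q$ under $\bar w_*$ and $p_{\rm ref}$. Define

$$
\Phi(z)=\int\frac z{z+v}\,\mu(dv),\qquad Y=1-2\beta\Phi .
$$

Since $H_{w_*}(\log v)=2\Phi(v)$, the relations (3) give

$$
w_*=\alpha/Y(Q),\qquad Y(1)=1-\lambda_*\ge0,\qquad Y(v)\mu(dv)=\alpha\nu(dv).\tag{4}
$$

*Factorization.* Let $z\notin[-1,1]$. Symmetrizing in $(v,v')$ shows that

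$$
\Phi(z)\Phi(-z)=\iint\frac{z^2(z^2-vv')}{(z^2-v^2)(z^2-v'^2)}\,\mu(dv)\mu(dv')=\int\frac{2z^2}{z^2-v^2}\,\Phi(v)\,\mu(dv).
$$

Also $\Phi(z)+\Phi(-z)=\int2z^2(z^2-v^2)^{-1}\mu(dv)$. By (4),

$$
Y(z)Y(-z)=1-2\beta\int\frac{2z^2}{z^2-v^2}\,Y(v)\mu(dv)=\Psi(z).\tag{5}
$$

*Solution.* The function $Y$ is holomorphic in the right half-plane and continuous on its closure. Because $\operatorname{Im}\Phi(z)$ has the sign of $\operatorname{Im}z$, the zeros of $Y$ are real. On $(0,\infty)$ it decreases from $1$ to $2\alpha-1$, with negative derivative.

So $Y$ has no zero in the closed half-plane if $\alpha\ge\frac12$, and has one simple zero $z_1\ge1$ if $\alpha<\frac12$. Put $Y_0=Y$ in the first case, and $Y_0(z)=Y(z)(z_1+z)/(z_1-z)$ in the second.

Then $Y_0$ has no zeros and is positive on $[0,\infty)$. By (5), $|Y_0(iy)|^2=\Psi(iy)$. As $|z|\to\infty$ we have $Y_0(z)\to|1-2\alpha|$, and if $\alpha=\frac12$ then $zY_0(z)\to\int v\,d\mu>0$. Thus $\log|Y_0|$ is harmonic, continuous up to the boundary, and $O(\log(2+|z|))$.

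Such a function equals the Poisson integral of its boundary values. Indeed, the difference extends by odd reflection to a harmonic function of sublinear growth on $\mathbb C$, which must vanish. Hence $Y_0=1/\mathsf h$ on $(0,\infty)$. By (4), this gives the stated formulas with $z_1$ in place of $z_0$.

*Threshold.* If $\alpha\ge\frac12$, then $Y(1)>0$, so $m=0$. Let $\alpha<\frac12$. On $(1,\infty)$ the function $\Psi$ increases strictly, starting from $1-4\alpha\beta J$.

If $z_1>1$, then $Y(1)>0$ and $m=0$. Also $\Psi(z_1)=0$, so $z_0=z_1$ and $4\alpha\beta J>1$.

If $z_1=1$, then $\nu(\{1\})=0$ by (4), so $\mu(\{1\})=m$. As $z\downarrow1$, dominated convergence gives $(z-1)Y(-z)\to-2\beta m$. Then (5) yields

$$
1-4\alpha\beta J=2\beta\,|Y'(1)|\,m\ge0,
$$

and so $z_0=1$.

In both cases $z_0=z_1$, and $m>0$ exactly when $4\alpha\beta J<1$. For $\alpha<\frac12$ this is the condition $\alpha<\alpha_c$. $\square$

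## Appendix C. Stability Analysis

In C.1 and C.2, primes denote objects built from $r'=r+\Delta$, where $\|\Delta\|_\infty\le\eta$. We set $r'(\top)=\operatorname{ess\,sup}r'$, so that $|r'-r|\le\eta$ at $\top$ as well. The earlier lemmas apply to $r'$ after a shift.

### C.1 Regime (iii): The criterion

We need two preliminary facts.

First, fix a pool and its noises. Along the path $r+\theta\Delta$, the probability of choosing from a set $B$ has derivative $\operatorname{Cov}(\mathbf 1_B,\Delta)$ under the choice law. This is at most $\eta/2$ in absolute value. So, for every density $w$,

$$
d_{\rm TV}(T'w,Tw)\le\beta\eta/2.\tag{6}
$$

Second, put $D=1-\langle w_*\wedge w_*'\rangle$, and note that $D\ge m$. Then

$$
\limsup_t d_{\rm TV}(w_t,w_t')\le D,\quad\text{with equality if $r'$ has a flat top.}\tag{7}
$$

The inequality follows from $w_t\wedge w'_t\ge u_t\wedge u'_t$. If $r'$ has a flat top, then $w'_t\to w'_*$ in $L^1$, while $w_t\to w_*$ in probability along a subsequence. Along that subsequence, $\langle w_t\wedge w'_t\rangle\to1-D$ by dominated convergence.

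**Proof of Theorem 5.1.** *Improvement.* By induction, $w_t\ge\alpha$ and $w_t$ is a nondecreasing function of $r$. Since $p_t^{\otimes(K-1)}\ge\alpha^{K-1}p_{\rm ref}^{\otimes(K-1)}$, the function $H_{p_t}-\alpha^{K-1}H_{p_{\rm ref}}$ is nondecreasing. Hence so is

$$
w_tH_{p_t}-\alpha^KH_{p_{\rm ref}}=(w_t-\alpha)H_{p_t}+\alpha\big(H_{p_t}-\alpha^{K-1}H_{p_{\rm ref}}\big).
$$

By Chebyshev's inequality,

$$
\mathbb E_{p_{t+1}}Q-\langle Q\rangle=\operatorname{Cov}_{\rm ref}(Q,w_{t+1})\ge\beta\alpha^K\operatorname{Cov}_{\rm ref}\big(Q,H_{p_{\rm ref}}(r)\big).
$$

The right side does not depend on $t$. It is positive because both functions are strictly increasing in $r$, which is not constant.

*The limit of $\Omega$.* The reward $r'=\min\{r,-\eta\}$ has a flat top, so $\Omega(\eta)\ge m$ by (7).

Conversely, fix $n$. By (6) and Lemma 3.1(c), $d_{\rm TV}(T'^jw,T^jw)\le\eta K^n$ for every density $w$ and every $j\le n$. This bounds the drift for $t\le n$. For $t\ge n$, both $T^nw'_{t-n}$ and $w_t$ dominate $u_n$. Hence

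$$
\Omega(\eta)\le\eta K^n+1-\langle u_n\rangle .
$$

Let $\eta\downarrow0$ and then $n\to\infty$.

*The range of $\alpha$.* Suppose that $m>0$. Then $1=\lambda_*<\beta K$, so $\alpha<1-1/K$. Also $w_*\ge\alpha/(1-Q)$ by (3) and Lemma 3.1(b), so $\alpha I\le1-m<1$.

Finally, let $c_0\le\frac18$ be the constant $\sigma$ of Lemma A.1 for $\gamma=\frac14$. If $\alpha<c_0/I$, then $\alpha<\frac18$ and that lemma applies. It gives

$$
\alpha/w_*\ge\beta\big(H_{w_*}(0)-H_{w_*}(r)\big)\ge c_0(1-Q).
$$

Hence $1-m\le\alpha I/c_0<1$. $\square$

**Proof of Theorem 5.2.** Write $\lambda_t=\lambda(w_t)$ and $d_t=d_{\rm TV}(\tilde w_t,w_t)$. Lemma 3.1(c) gives

$$
d_{t+1}\le\tau+\lambda_td_t,\qquad d_0=0.\tag{8}
$$

Each $w_t$ is a continuous nondecreasing function of $r$, so $\|w_{t+1}\|_\infty=\alpha+\lambda_t\|w_t\|_\infty$. The first bound follows by induction.

Now let $h=Q/(1-\rho Q)$. Then $\rho Qh=h-Q$ and $\alpha\rho\langle h\rangle=\beta$. Lemma 3.1(b) gives $w_{t+1}\ge\alpha+\lambda_tQw_t$, and integrating this gives $\lambda_t\langle w_tQ\rangle\le\beta$. Therefore

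$$
\rho\langle w_{t+1}h\rangle\ge\beta+\lambda_t\langle w_th\rangle-\lambda_t\langle w_tQ\rangle\ge\lambda_t\langle w_th\rangle .
$$

For $s\ge1$ we have $\beta\le\alpha\langle h\rangle\le\langle w_sh\rangle\le1/(1-\rho)$. Telescoping gives

$$
\prod_{j=s}^{t-1}\lambda_j\le\frac{\rho^{t-s}}{\beta(1-\rho)}\qquad(1\le s\le t).
$$

Unrolling (8) and summing over $s$ proves the second bound. The third follows from (6). $\square$

### C.2 Regime (iii): The sharp modulus

**Proof of Theorem 5.3(a).** Write $w=w_*$ and $w'=w'_*$, and let $\mu,\mu'$ be their completions on $\mathcal X\cup\{\top\}$. In this proof we regard kernels as functions on that space. Thus $H_\mu$ and $H_{\mu'}$ are computed and evaluated with $r$, and $H'_{\mu'}$ with $r'$.

By (3), $\beta(H_\mu-H'_{\mu'})=\alpha/w'-\alpha/w$ on $\mathcal X$. At $\top$ this function equals $\lambda_*-\lambda'_*$, and (3) gives

$$
(\lambda_*-\lambda_*')(m-m')=(1-\lambda'_*)m+(1-\lambda_*)m'\ge0 .
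$$

Hence

$$
\alpha\Big\langle\frac{(w-w')^2}{ww'}\Big\rangle\le\beta\int(H_\mu-H_{\mu'})\,d(\mu-\mu')+\beta\int(H_{\mu'}-H'_{\mu'})\,d(\mu-\mu').\tag{9}
$$

The first term is the feedback through the model, and it is nonpositive. To see this, put $R=F_\mu-F_{\mu'}$ and $F_\theta=F_{\mu'}+\theta R$, all computed with $r$. Each $F_\theta$ with $\theta\in[0,1]$ is a distribution function, and $R(\pm\infty)=0$. By (2) and integration by parts,

$$
\begin{aligned}
\int(H_\mu-H_{\mu'})\,d(\mu-\mu')&=K(K-1)\int_0^1\!\!\int F_\theta^{K-2}R\,dR\,d\theta\\
&=-\binom K2\int_0^1\!\!\int R^2\,d(F_\theta^{K-2})\,d\theta\le0.
\end{aligned}\tag{10}
$$

For the second term, $e^{-2\eta}\le H_{\mu'}/H'_{\mu'}\le e^{2\eta}$ and $\beta H'_{\mu'}\le\lambda'_*\le1$. So $\beta(H_{\mu'}-H'_{\mu'})$ takes values in an interval of length $\ell=2\sinh2\eta\le5\eta$. Since $d_{\rm TV}(\mu,\mu')\le D$, the right side of (9) is at most $\ell D$.

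Let $f=(w-w')^+$. Then $D=m+\langle f\rangle$, and (9) gives $\alpha\langle f^2/w^2\rangle\le\ell D$. By Young's inequality and $f\le w$,

$$
f\le\frac{\alpha f^2}{2\ell w^2}+\min\Big\{w,\frac{\ell w^2}{2\alpha}\Big\}.
$$

Integrating gives $D\le D/2+\omega(\ell/2)$. Since $\omega(a\eta)\le a\,\omega(\eta)$ for $a\ge1$, we obtain $D\le5\omega(\eta)$. The first claim now follows from (7).

Suppose next that $m=0$ and $w_0=w$. Let $v_t=T'^t(w\wedge w')$. Then $v_t\le w'_t$ and $v_t\le w'$. In particular $\lambda'(v_t)\le1$, so $\langle v_t\rangle\ge1-D$ by Lemma 3.1(b).

Both $v_t$ and $v_0$ lie below the subdensity $w'$, so $\langle v_t\wedge v_0\rangle\ge1-2D$. As $v_t\wedge v_0\le w'_t\wedge w$, we get $d_{\rm TV}(w'_t,w)\le2D$ for all $t$. $\square$

**Proof of Theorem 5.3(b).** For $j\ge0$, split the slab $\{-(j+1)\eta<r\le-j\eta\}$ into two halves of equal reference probability. Let $r^{(0)}$ equal $-j\eta$ on the first half and $-(j+1)\eta$ on the second. Define $r^{(1)}$ by exchanging the halves.

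Both rewards are within $\eta$ of $r$, and both have a flat top at $0$. Let $w^{(0)},w^{(1)}$ be their limit densities. Averaging (7) over the two gives

$$
\Omega_\infty(\eta)\ge\frac m2+\frac14\big\langle|w_*-w^{(0)}|+|w_*-w^{(1)}|\big\rangle.\tag{11}
$$

The two rewards have the same law. By the construction in Section 4, their limit kernels are therefore the same function of $z$. On slab $j$ the two rewards take the values $-j\eta$ and $-(j+1)\eta$ in some order. So (3) and Lemma A.1 give

$$
\Big|\frac\alpha{w^{(0)}}-\frac\alpha{w^{(1)}}\Big|\ge\sigma e^{-j\eta}(1-e^{-\eta})\ge\frac{\sigma\eta Q}2 .
$$

Hence, at almost every point, some $i\in\{0,1\}$ satisfies $|w_*/w^{(i)}-1|\ge y$, where $y=\sigma\eta Qw_*/(4\alpha)$. For that $i$,

$$
|w_*-w^{(i)}|\ge\frac{y}{1+y}\,w_*\ge\frac\sigma8\,Q\,\psi\,w_*,\qquad\psi:=\min\{1,\eta w_*/\alpha\}.
$$

Put $\psi(\top)=1$, so that $\int\psi\,d\bar w_*=\omega(\eta)$. By (3), $Q$ and $\psi$ are similarly ordered. Then (11), Chebyshev's inequality and Lemma A.1 give

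$$
\Omega_\infty(\eta)\ge\frac\sigma{32}\int Q\psi\,d\bar w_*\ge\frac{\sigma^2}{32}\,\omega(\eta).\qquad\square
$$

### C.3 Regime (i): Polynomial stability

Convolutions of log-concave densities are log-concave, and so are their distribution functions (Prékopa, 1973). Under Assumption 2, both $g$ and $G$ are therefore log-concave.

The proof of Theorem 5.4 rests on two facts. Curation never increases a relative error that is monotone in the reward. An arbitrary relative error feeds back only through a difference of two monotone ones.

**Proof of Theorem 5.4.** *Step 1: interpolation.* For $\theta\in[0,1]$, define probability measures by $p_0^\theta=p_0$ and

$$
S_t^\theta=p_t^\theta H_{p_t^\theta}(r),\qquad p_{t+1}^\theta\propto e^{\theta\zeta_t}S_t^\theta .
$$

Then $p^0_t=p_t$, $p^1_t=\tilde p_t$ and $p_{t+1}^\theta\le e^{2\tau}S_t^\theta$. All these measures are equivalent to $p_0$, and identities and suprema below are understood almost everywhere.

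From now on we fix $\theta$, drop it from the notation, and write $F_t=F_{p_t}$. For functions $f$ on $\mathcal X$ and $L$ on $\mathbb R$, put

$$
C_tf(y)=\frac{\mathbb E_{p_t}[f\,G(y-r)]}{F_t(y)},\qquad
M_tL(x)=(K-1)\frac{\int L(y)\,g(y-r(x))F_t(y)^{K-1}dy}{\int g(y-r(x))F_t(y)^{K-1}dy},
$$

and let $A_tf=f+M_tC_tf$. The operator $A_t$ maps constants to constants.

By induction and dominated convergence, the score $f_t=\partial_\theta\log(dp_t^\theta/dp_0)$ exists and is bounded uniformly in $(\theta,x)$. It has mean zero under $p_t$. We have $\partial_\theta\log F_t=C_tf_t$, so (2) gives

$$
f_{t+1}=A_tf_t+\zeta_t+\text{const},\qquad f_0=0.\tag{12}
$$

The TV distance between the endpoints of the path is at most $\int_0^1\frac12\mathbb E_{p_t}|f_t|\,d\theta$. It therefore suffices to bound this integrand.

*Step 2: properties of the operators.* By log-concavity, $G(y_2-z)/G(y_1-z)$ is nondecreasing in $z$ when $y_2>y_1$. Likewise $g(y-z_2)/g(y-z_1)$ is nondecreasing in $y$ when $z_2>z_1$. By Chebyshev's inequality:

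- $C_t$ maps nondecreasing functions of $r$ to nondecreasing functions of $y$;
- $M_t$ maps nondecreasing functions of $y$ to nondecreasing functions of $r$.

Next, (2) gives

$$
\mathbb E_{S_t}M_tL=(K-1)\int L\,d(F_t^K).\tag{13}
$$

For $f\in L^1(p_t)$, let $U(y)=\mathbb E_{p_t}[f\,G(y-r)]$. By (2), (13) and the product rule,

$$
\mathbb E_{S_t}A_tf=K\int F_t^{K-1}dU+K\int U\,d(F_t^{K-1})=K\,\mathbb E_{p_t}f.\tag{14}
$$

Applied to $|f|$, this also shows that $A_t$ maps $L^1(p_t)$ into $L^1(S_t)$.

*Step 3: a seminorm.* For a probability measure $p$, define

$$
N_p(f)=\inf\sum_{i=1}^2\mathbb E_p\big[\sup\varphi_i-\varphi_i\big].
$$

The infimum is over all decompositions $f=\varphi_1-\varphi_2+\text{const}$ in which each $\varphi_i$ is an integrable nondecreasing function of $r$ that is bounded above.

The functional $N_p$ is subadditive. Since $p_{t+1}\le e^{2\tau}S_t$, we have $N_{p_{t+1}}\le e^{2\tau}N_{S_t}$. A centered function $\varphi$ satisfies $\frac12\mathbb E_p|\varphi|=\mathbb E_p\varphi^+\le\sup\varphi$, and so

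$$
\tfrac12\,\mathbb E_p|f-\mathbb E_pf|\le N_p(f).\tag{15}
$$

**Claim C.1.** $N_{S_t}(A_tf)\le N_{p_t}(f)$.

Let $\varphi$ be one of the two pieces of $f$, centered under $p_t$. Then $C_t\varphi$ is nondecreasing and tends to $\mathbb E_{p_t}\varphi=0$ at $+\infty$. Hence $C_t\varphi\le0$.

It follows that $A_t\varphi$ is a nondecreasing function of $r$ with $A_t\varphi\le\varphi$. By (14) it is centered under $S_t$. Its contribution to the seminorm is thus $\sup A_t\varphi\le\sup\varphi$, which proves the claim.

**Claim C.2.** $N_{S_t}(M_tC_ta)\le2\|a\|_\infty$ for every bounded function $a$ on $\mathcal X$.

Let $L=C_ta$. The quotient rule gives $|L'|\le2\|a\|_\infty F_t'/F_t$. Write $L=L(\infty)+L_+-L_-$, where

$$
L_\pm(y)=-\int_y^\infty(L')^\pm .
$$

Both $M_tL_+$ and $M_tL_-$ are nonpositive nondecreasing functions of $r$. By (13) and Tonelli's theorem,

$$
\begin{aligned}
N_{S_t}(M_tL)&\le-\mathbb E_{S_t}M_t(L_++L_-)=(K-1)\int F_t^K|L'|\,dy\\
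&\le2\|a\|_\infty(K-1)\int F_t^{K-1}dF_t\le2\|a\|_\infty .
\end{aligned}
$$

*Step 4: conclusion.* Let $a_t=\sum_{s<t}\zeta_s$ and $b_t=f_t-a_t$. Then $\|a_t\|_\infty\le\tau t$, and (12) becomes

$$
b_{t+1}=A_tb_t+M_tC_ta_t+\text{const},\qquad b_0=0 .
$$

By the two claims, $n_t=N_{p_t}(b_t)$ satisfies $n_{t+1}\le e^{2\tau}(n_t+2\tau t)$. Hence $n_t\le e^{2\tau t}\tau t(t-1)$.

We may assume that $t\ge1$ and $2\tau t^2<1$, since otherwise the theorem is trivial. Then $e^{2\tau t}(t-1)\le e^{1/t}(t-1)\le t$. As $f_t$ is centered, (15) gives

$$
\tfrac12\mathbb E_{p_t}|f_t|\le\|a_t\|_\infty+n_t\le\tau t+\tau t^2\le2\tau t^2 .
$$

Finally, a reward perturbation of size $\eta$ changes every choice probability by a factor in $[e^{-2\eta},e^{2\eta}]$. So the bound applies with $\tau=2\eta$. $\square$

**Proof of Lemma 5.5.** Put $z=b-1$. We may assume that $p_0(r\le z)>0$. Let $Z_k=r(X_k)$ with $X_k\sim p_t$, and let $\mathbf Z=(Z_2\vee z,Z_3,\dots,Z_K)$. Then

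$$
\frac{p_{t+1}(r\le z)}{p_t(r\le z)}\le K\,\mathbb E\phi(z;\mathbf Z),\qquad
\frac{p_{t+1}(r\ge b)}{p_t(r\ge b)}\ge K\,\mathbb E\phi(b;\mathbf Z).
$$

The second inequality follows from the monotonicity of $\phi$.

For the first, the left side is $K$ times the probability that candidate 1 wins given $Z_1\le z$. If $Z_2>z$, raise $Z_1$ to $z$. If $Z_2\le z$, then candidates 1 and 2 are exchangeable, so candidate 1 wins with half the probability that one of them wins. That probability increases when both rewards are raised to $z$.

Now write $\phi(x;\mathbf Z)=\int g(y-x)G(y-z)R(y)\,dy$, where

$$
R(y)=\frac{G\big(y-(Z_2\vee z)\big)}{G(y-z)}\prod_{k\ge3}G(y-Z_k).
$$

By log-concavity, $R(y)$ and $g(y-b)/g(y-z)$ are both nondecreasing in $y$. Chebyshev's inequality, under the probability density $2g(y-z)G(y-z)$, gives $\phi(b;\mathbf Z)\ge2\varpi\,\phi(z;\mathbf Z)$.

So each round divides the ratio $p_t(r\le z)/p_t(r\ge b)$ by at least $2\varpi$. This ratio is at least $p_t(r\le z)$, and it starts at no more than $1/p_0(r\ge b)$. $\square$

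**Proof of Corollary 5.6.** (a) Since $\alpha\le u_t\le w_t$ for $t\ge1$, the hypothesis gives

$$
\alpha(1-\delta)\le\langle w_*\mathbf 1_{B^c}\rangle\le\tfrac14 .
$$

Hence $\alpha\le\frac13$, and Theorem 5.3(b) applies with $\gamma=\frac16$.

We also have $m+\langle w_*\mathbf 1_B\rangle\ge\frac34$. The part of $B$ on which $w_*\le1/(4\delta)$ contributes at most $\frac14$ to this sum. Therefore

$$
\omega(\eta)\ge\tfrac12\min\{1,\eta/(4\alpha\delta)\}.
$$

(b) Take $t=\lceil\log(4/\delta')/\log(2\varpi)\rceil$. Since $\delta'\le\frac14$, this is at most a constant times $\log(1/\delta')$. Lemma 5.5 gives $p_t(B)\ge\frac34$, and Theorem 5.4 bounds the drift by $4\eta t^2$. $\square$
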